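\documentclass[aip,reprint]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcal}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Proving Exactness of the Grassmannian Sparsity Penalty using Row Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The encoder of a constrained autoencoder can be made sparse by penalizing the sum of the row norms of an orthonormal basis for the range of its first weight matrix.
Otto, Macchio, and Rowley proved that this penalty is exact: above a finite value of its weight, every minimizer of the penalized objective has the fewest possible nonzero rows.
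Their argument rests on nonsmooth optimality conditions and on estimates for the exponential map of the Grassmann manifold.
We give an elementary proof of the full theorem.
It compares a minimizer with the matrix obtained by setting its short rows to zero, and it needs only an identity for the row norms, a convergent subsequence, and the mean value theorem.
As a complement, we find the best threshold for objectives that are globally Lipschitz in the chordal distance.
It is less than twice the Lipschitz constant in every dimension.
\end{abstract}

\maketitle

\begin{quotation}
A reduced-order model can be cheap to simulate when its encoder reads only a few state variables.
One way to select these variables during training is to add a penalty to the cost function.
For this to work, the unwanted weights should become exactly zero at a finite penalty strength.
We explain why this happens for a penalty that depends only on the subspace spanned by the weights.
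Near a sparse solution, erasing the small weights removes the whole penalty, while the training error rises by at most a fixed multiple of that penalty.
Erasing them therefore pays off as soon as the strength exceeds this multiple.
\end{quotation}

\section{Introduction}
\label{sec:intro}

Projecting a large dynamical system onto a low-dimensional manifold saves little work if the entire vector field must still be evaluated.
Methods such as discrete empirical interpolation\cite{CS} avoid this cost by sampling a few components.
Otto, Macchio, and Rowley\cite{OMR} proposed to learn the sampled components of an autoencoder-based model through a penalty on the Grassmann manifold.
Their main theorem on this method (Theorem~3 of Ref.~\onlinecite{OMR}) states that a finite penalty weight forces every minimizer to be a coordinate subspace.
That theorem is our subject, together with the description of the zeros of the penalty on which it depends (their Theorem~2).

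The original proof, in Appendix~C of Ref.~\onlinecite{OMR}, has three stages.
The zeros of the penalty are found using a nonsmooth multiplier rule on the Stiefel manifold, a lemma on linearly dependent rows, and a rotation argument.
The growth of the penalty near a zero is then estimated using horizontal lifts and the formula for Grassmann geodesics.
Finally, two compactness lemmas and the injectivity radius supply uniform normal neighborhoods, in which the objective is integrated along geodesics.

Sums of row norms of orthonormal matrices also occur in other settings.
Vu and Lei\cite{VL} use them to define sparse principal subspaces.
Petrosyan, Pieper, and Tran\cite{PPT} use them for joint sparse recovery and identify the matrices on which they are smallest.
Li, Wang, Zhang, and Bai\cite{LWZB} study them as regularizers on the Stiefel manifold, including the effect of a growing weight.
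Their Lemma~5.1 obtains the minimum value from the inequality $a^2\leq a$ on $[0,1]$.
We start from the same inequality, so we claim no novelty for our treatment of the first stage.

Our argument also borrows from the theory of exact penalties.
The principle that a Lipschitz objective cannot outweigh a large multiple of the distance to the feasible set is classical; see Proposition~2.4.3 of Clarke.\cite{Clarke}
Passing to a limit of penalized minimizers is the device behind the localization principle of Dolgopolik.\cite{Dolgopolik}
The expression $\sum_i a_i(1-a_i)$ is a familiar penalty in zero-one programming,\cite{Raghavachari} and discarding small entries is a standard comparison for cardinality constraints.\cite{GTT}
On a matrix manifold, such methods require a problem-specific bound for the distance to the feasible set, as in the work of Xu \textit{et al.}\cite{XJZLS} on clustering.

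Our contribution is to remove the geometry from the second and third stages.
Setting rows of a matrix to zero destroys orthonormality, but here there is no need to restore it, because the objective depends only on the range of the matrix.
We can therefore compare two matrices along a straight line.
A one-line inequality, \eqref{eqn:truncation} below, takes the place of the geodesic estimates.
Working near a single limit point makes the uniform neighborhoods unnecessary.
No result from the works cited above is used in the proofs.

Section~\ref{sec:penalty} defines the penalty and derives the two formulas that we need.
Section~\ref{sec:exact} presents the exactness theorem, and Section~\ref{sec:threshold} adds a sharp threshold under a global Lipschitz assumption.
The proofs are written out in Appendices~\ref{app:proofs} and~\ref{app:threshold}.

\section{The sparsity-promoting penalty}
\label{sec:penalty}

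Fix integers $1\leq r\leq n$.
We write $\R_*^{n\times r}$ for the open set of $n\times r$ matrices of rank $r$, $\mcal{O}_{n,r}$ for its compact subset defined by $U^TU=I$, and $\mcal{G}_{n,r}$ for the manifold of $r$-dimensional subspaces of $\R^n$.
A \emph{coordinate subspace} is the span of $r$ standard basis vectors.
We measure matrices in the norm
\begin{equation}
    \Vert \Psi \Vert_{1,2} = \sum_{i=1}^n \Vert \row_i(\Psi) \Vert_2 .
\end{equation}
The penalty of Ref.~\onlinecite{OMR} is
\begin{equation}
    R_{1,2}\big(\Range(U)\big) = \Vert U \Vert_{1,2} - r, \qquad U\in\mcal{O}_{n,r}.
    \label{eqn:penalty}
\end{equation}
It is well defined, since two orthonormal bases of a subspace differ by an orthogonal factor on the right, which preserves row norms.

All that we need to know about the manifold $\mcal{G}_{n,r}$ is that the map $\Range:\R_*^{n\times r}\to\mcal{G}_{n,r}$ is smooth.
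In a standard chart this map is $\Psi\mapsto\Psi_2\Psi_1^{-1}$, where $\Psi_1$ is an invertible block of $r$ rows and $\Psi_2$ holds the other rows.
Its restriction to the compact set $\mcal{O}_{n,r}$ is onto, hence a quotient map, so $R_{1,2}$ is continuous.

\subsection{An identity for the row norms}

Let $U\in\mcal{O}_{n,r}$ have row norms $a_1,\ldots,a_n$.
Since $U$ can be completed to an orthogonal matrix and has $r$ unit columns,
\begin{equation}
    0\leq a_i\leq 1, \qquad \sum_{i=1}^n a_i^2 = r.
    \label{eqn:row_norms}
\end{equation}
Substituting this expression for $r$ in \eqref{eqn:penalty} gives
\begin{equation}
    \boxed{\; R_{1,2}\big(\Range(U)\big) = \sum_{i=1}^n a_i(1-a_i). \;}
    \label{eqn:identity}
\end{equation}
Every term is nonnegative, so the zeros of the penalty can be read off.

\begin{theorem}[Theorem~2 of Ref.~\onlinecite{OMR}]
    \label{thm:zeros}
    Every $\Psi\in\R_*^{n\times r}$ satisfies $R_{1,2}(\Range(\Psi))\geq 0$.
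    Equality holds exactly when the number of nonzero rows of $\Psi$ is $r$.
\end{theorem}
\begin{proof}
    The sum in \eqref{eqn:identity} vanishes only when each $a_i$ is $0$ or $1$.
    See Appendix~\ref{app:proofs} for the details.
\end{proof}

\subsection{Truncating the short rows}

Let $T(U)$ be the matrix obtained from $U\in\mcal{O}_{n,r}$ by replacing each row of norm at most $1/2$ with zero.
For these rows we have $a_i\leq 2a_i(1-a_i)$, and so \eqref{eqn:identity} yields
\begin{equation}
    \boxed{\; \Vert U - T(U) \Vert_{1,2} \leq 2\, R_{1,2}\big(\Range(U)\big). \;}
    \label{eqn:truncation}
\end{equation}
In general $T(U)$ may have rank less than $r$.
We will use it only near a zero of the penalty, where this cannot occur.

\section{Exactness of the penalty}
\label{sec:exact}

In the application to autoencoders, $\mcal{V}\in\mcal{G}_{n,r}$ is the range of the encoder's first weight matrix, $x$ stands for the other parameters, and $J_0$ is the training loss.
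The loss may be defined on only part of the parameter space, and it need not be globally Lipschitz.

\begin{theorem}[Theorem~3 of Ref.~\onlinecite{OMR}]
    \label{thm:exact}
    Consider a $C^1$ function $J_0:D\to[0,\infty)$, where $D$ is open in $\mcal{M}\times\mcal{G}_{n,r}$ and $\mcal{M}$ is a smooth manifold.
    Assume that, for some $M<\infty$, the sublevel set
    \begin{equation}
        S_M=\{(x,\mcal{V})\in D \ : \ J_0(x,\mcal{V})\leq M\}
    \end{equation}
    is compact and that $R_{1,2}(\mcal{V}_0)=0$ for some $(x_0,\mcal{V}_0)\in S_M$.
    For $\gamma\geq 0$ and $(x,\mcal{V})\in D$, put
    \begin{equation}
        J_\gamma(x,\mcal{V}) = J_0(x,\mcal{V}) + \gamma R_{1,2}(\mcal{V}).
    \end{equation}
    Then the following hold.
    \begin{enumerate}
        \item[(i)] For each $\gamma\geq 0$, the minimizers of $J_\gamma$ over $D$ form a nonempty subset of $S_M$.
        \item[(ii)] There exists $\Gamma\geq 0$ such that $R_{1,2}(\mcal{V}_*)=0$ whenever $\gamma>\Gamma$ and $(x_*,\mcal{V}_*)$ minimizes $J_\gamma$.
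    \end{enumerate}
\end{theorem}
\begin{proof}
    As $\gamma\to\infty$, minimizers accumulate at a zero of the penalty.
    Near that point, truncation lowers the penalty term by $\gamma R_{1,2}$.
    By \eqref{eqn:truncation}, it raises $J_0$ by at most $2LR_{1,2}$, where $L$ is a local Lipschitz constant.
    The complete argument is in Appendix~\ref{app:proofs}.
\end{proof}

Since $J_\gamma=J_0$ wherever the penalty vanishes, the minimizers of $J_\gamma$ for $\gamma>\Gamma$ are exactly the minimizers of $J_0$ subject to $\mcal{V}$ being a coordinate subspace.

\begin{remark}[Nonsmooth losses]
    Differentiability enters the proof only through the estimate \eqref{eqn:lipschitz}.
    The theorem thus holds for any continuous $J_0\geq 0$ with the stated sublevel set, provided that $J_0(x,\Range(\Psi))$ is locally Lipschitz in $\Psi$, locally uniformly in $x$.
\end{remark}

\section{Choosing the penalty weight}
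\label{sec:threshold}

The proof of Theorem~\ref{thm:exact} does not produce a value for $\Gamma$.
When the loss is globally Lipschitz, a separate calculation with the row norms gives the best value.
Let $P_{\mcal{V}}$ be the orthogonal projector onto $\mcal{V}$, and let
\begin{equation}
    d(\mcal{V},\mcal{W}) = \tfrac{1}{\sqrt{2}} \Vert P_{\mcal{V}} - P_{\mcal{W}} \Vert_F
\end{equation}
be the chordal distance.
Suppose that $\mcal{V}$ has an orthonormal basis with row norms $a_i$, so that $P_{\mcal{V}}$ has diagonal entries $a_i^2$.
If $\mcal{E}$ is the coordinate subspace with index set $\mcal{I}$, then
\begin{equation}
    d(\mcal{V},\mcal{E})^2 = r - \Tr(P_{\mcal{V}}P_{\mcal{E}}) = \sum_{i\notin\mcal{I}} a_i^2 .
    \label{eqn:chordal}
\end{equation}

\begin{proposition}[Explicit threshold]
    \label{prop:threshold}
    Let $r<n$ and
    \begin{equation}
        c_r = 1+\sqrt{r/(r+1)} < 2 .
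    \end{equation}
    For each $\mcal{V}\in\mcal{G}_{n,r}$ there is a coordinate subspace $\mcal{E}$ with
    \begin{equation}
        d(\mcal{V},\mcal{E}) \leq c_r\, R_{1,2}(\mcal{V}).
        \label{eqn:error_bound}
    \end{equation}
    Suppose, in the setting of Theorem~\ref{thm:exact}, that $D=\mcal{M}\times\mcal{G}_{n,r}$ and that $J_0(x,\cdot)$ is $L$-Lipschitz with respect to $d$ for every $x$.
    Then one may take $\Gamma=c_rL$.
\end{proposition}
\begin{proof}
    We let $\mcal{E}$ correspond to the $r$ longest rows and compare every row norm with the $(r+1)$st largest.
    The calculation is in Appendix~\ref{app:threshold}.
\end{proof}

The next example shows that $c_r$ cannot be lowered in either statement, for any $r<n$.

\begin{example}[Sharpness]
    Let $\mcal{H}$ consist of the vectors that are supported on the first $r+1$ coordinates and whose entries sum to zero.
    An orthonormal basis of $\mcal{H}$ has $r+1$ rows of norm $s=\sqrt{r/(r+1)}$, and its other rows vanish.
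    Since $r+1=1/(1-s^2)$, identity \eqref{eqn:identity} gives
    \begin{equation}
        R_{1,2}(\mcal{H}) = (r+1)s(1-s) = s/c_r .
    \end{equation}
    By \eqref{eqn:chordal}, $d(\mcal{H},\mcal{E})\geq s$ for every coordinate subspace $\mcal{E}$.
    Hence \eqref{eqn:error_bound} is sharp.

    Now fix $L>0$ and $0\leq\gamma<c_rL$.
    Let $\mcal{M}$ be a point and, for $\varepsilon>0$, define
    \begin{equation}
        J_0(\mcal{V}) = L\Big(\sqrt{d(\mcal{V},\mcal{H})^2+\varepsilon^2}-\varepsilon\Big).
    \end{equation}
    This function is smooth, nonnegative, and $L$-Lipschitz, and it satisfies the hypotheses of Theorem~\ref{thm:exact} with $M=\max J_0$.
    If $\varepsilon$ is small, then
    \begin{equation}
        J_\gamma(\mcal{H}) = \gamma s/c_r < L(s-\varepsilon) \leq J_\gamma(\mcal{E})
    \end{equation}
    for every coordinate subspace $\mcal{E}$, so none of them minimizes $J_\gamma$.
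\end{example}

\section{Conclusion}

We have proved the exactness theorem of Otto, Macchio, and Rowley under its original hypotheses, without subdifferentials or Riemannian geometry.
The penalty equals $\sum_i a_i(1-a_i)$, so it controls the total length of the short rows, and for a large weight it is always profitable to remove those rows.
For a loss that is globally $L$-Lipschitz in the chordal distance, any weight above $2L$ suffices, whatever the dimensions.
Like the original theorem, these results concern global minimizers.
They do not say whether a particular training algorithm will find one.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
    Write $\Psi=UA$ with $U\in\mcal{O}_{n,r}$ and $A$ invertible.
    Then $\Psi$ and $U$ have the same range and the same zero rows.
    By \eqref{eqn:identity}, the penalty is nonnegative and vanishes if and only if every $a_i$ is $0$ or $1$.
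    By \eqref{eqn:row_norms}, this happens if and only if exactly $r$ of the $a_i$ are nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
    (i) The continuous function $J_\gamma$ has a minimum over the compact set $S_M$, and this minimum is at most $J_\gamma(x_0,\mcal{V}_0)\leq M$.
    On $D\setminus S_M$ we have $J_\gamma\geq J_0>M$.
    This proves (i) and shows that $\min_D J_\gamma\leq M$.

    (ii) If no such $\Gamma$ exists, there are positive weights $\gamma_k\to\infty$ and minimizers $(x_k,\mcal{V}_k)\in S_M$ of $J_{\gamma_k}$ with
    \begin{equation}
        \rho_k := R_{1,2}(\mcal{V}_k) > 0 .
    \end{equation}
    As $J_0\geq 0$, we have $\gamma_k\rho_k\leq M$, so $\rho_k\to 0$.
    Choose $U_k\in\mcal{O}_{n,r}$ with range $\mcal{V}_k$.
    After passing to a subsequence, $(x_k,\mcal{V}_k)\to(\bar{x},\bar{\mcal{V}})\in S_M$ and $U_k\to\bar{U}\in\mcal{O}_{n,r}$.
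    By continuity, $\Range(\bar{U})=\bar{\mcal{V}}$ and $R_{1,2}(\bar{\mcal{V}})=0$.
    By \eqref{eqn:row_norms} and \eqref{eqn:identity}, $\bar{U}$ has $r$ rows of norm one and its other rows are zero.
    For large $k$, truncation therefore keeps exactly the corresponding $r$ rows of $U_k$.
    In particular, $T(U_k)\to\bar{U}$.

    The function $f(x,\Psi)=J_0(x,\Range(\Psi))$ is $C^1$ on an open subset of $\mcal{M}\times\R_*^{n\times r}$ containing $(\bar{x},\bar{U})$.
    Choose a neighborhood $N$ of $\bar{x}$ and a ball $B$ about $\bar{U}$ such that $N\times B$ lies in this subset and $\partial f/\partial\Psi$ is bounded on $N\times B$.
    By the mean value theorem, there is a constant $L$ with
    \begin{equation}
        \vert f(x,\Psi') - f(x,\Psi) \vert \leq L \Vert \Psi'-\Psi \Vert_{1,2}
        \label{eqn:lipschitz}
    \end{equation}
    for all $x\in N$ and $\Psi,\Psi'\in B$.

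    For large $k$ we have $x_k\in N$ and $U_k,T(U_k)\in B$.
    Thus $T(U_k)$ has rank $r$ and $\big(x_k,\Range(T(U_k))\big)\in D$.
    The penalty vanishes at this point by Theorem~\ref{thm:zeros}, since $T(U_k)$ has exactly $r$ nonzero rows.
    Comparing this point with the minimizer $(x_k,\mcal{V}_k)$, and then using \eqref{eqn:lipschitz} and \eqref{eqn:truncation}, we obtain
    \begin{equation}
        \gamma_k\rho_k \leq f\big(x_k,T(U_k)\big) - f(x_k,U_k) \leq 2L\rho_k .
    \end{equation}
    Since $\rho_k>0$, this gives $\gamma_k\leq 2L$, contrary to $\gamma_k\to\infty$.
\end{proof}

\section{The sharp threshold}
\label{app:threshold}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
    Relabel the coordinates so that the row norms of an orthonormal basis of $\mcal{V}$ satisfy $a_1\geq\cdots\geq a_n$.
    Let $\mcal{E}$ be the span of the first $r$ standard basis vectors, and put $s=a_{r+1}$ and $\delta=d(\mcal{V},\mcal{E})$.
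    By \eqref{eqn:chordal} and \eqref{eqn:row_norms},
    \begin{equation}
        \delta^2 = \sum_{i>r} a_i^2 = \sum_{i\leq r} (1-a_i^2).
    \end{equation}
    If $s=0$, then $\delta=0$ and \eqref{eqn:error_bound} holds.
    Otherwise $0<s\leq\delta$.
    For $i>r$ we have $a_i\geq a_i^2/s$, and for $i\leq r$ we have $1-a_i\leq(1-a_i^2)/(1+s)$.
    Therefore
    \begin{equation}
    \begin{aligned}
        R_{1,2}(\mcal{V}) &= \sum_{i>r} a_i - \sum_{i\leq r}(1-a_i) \\
        &\geq \frac{\delta^2}{s} - \frac{\delta^2}{1+s}
        = \frac{\delta^2}{s(1+s)}
        \geq \frac{\delta}{1+s}.
    \end{aligned}
    \end{equation}
    Finally, $(r+1)s^2\leq\sum_i a_i^2=r$, so $1+s\leq c_r$.
    This proves \eqref{eqn:error_bound}.

    For the second statement, let $(x,\mcal{V})$ minimize $J_\gamma$ and choose $\mcal{E}$ as above.
    Then
    \begin{equation}
        \gamma R_{1,2}(\mcal{V}) \leq J_0(x,\mcal{E}) - J_0(x,\mcal{V}) \leq c_r L\, R_{1,2}(\mcal{V}),
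    \end{equation}
    which forces $R_{1,2}(\mcal{V})=0$ when $\gamma>c_rL$.
\end{proof}

\end{document}
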